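\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Darmois--Skitovich theorem for mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the identifiability of finite mixtures of independent-component models in which the mixing matrices and the laws of the sources are all unknown. Suppose that a mixture of $m$ such models has a finite moment of some positive order, that its sources satisfy a mild strengthening of non-Gaussianity, and that any two of its mixing matrices differ, up to order and scale, in at least $32m(m-1)$ columns. We prove that it has no other representation with at most $m$ components. The number $32m(m-1)$ cannot be replaced by $2m-2$. For sources outside a larger exceptional class, it is enough, in every dimension $d\ge2$, that no two mixing matrices have parallel columns.

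The main tool is an extension of Borel's theorem on sums of exponentials to sums of products of H\"older continuous ridge functions.
\end{abstract}

\keywords{Mixture, identifiability, independent component analysis, ridge function, Borel's theorem}

\maketitle

\section{Introduction}

An independent-component model describes a random vector in $\RR^d$ as $AS$, where $A$ is an invertible matrix, the mixing matrix, and the coordinates of $S$, the sources, are independent. Its usefulness rests on the Darmois--Skitovich theorem, which implies that the columns of $A$ attached to non-Gaussian sources are determined, up to order and scale, by the law of $AS$ (see \cite{Co94,KLR73}).

Finite mixtures of these models serve as a non-Gaussian replacement for Gaussian mixtures in clustering and in signal separation \cite{LLS00,ZH19}. When all the components share one known mixing matrix, they are mixtures of product measures, and their identifiability is well understood \cite{AMR09,HZ03,TMM18}. When each component has its own unknown matrix, there is no common tensor structure to exploit, and we know of no general identifiability theorem that leaves the sources nonparametric. The purpose of this article is to supply one.

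We start from an observation of Fraiman, Moreno and Ransford \cite[Theorem~3.3]{FMR24}. They deduced from Borel's theorem that distinct probability measures are linearly independent if their characteristic functions are entire and have no complex zeros. For independent-component models, neither hypothesis need hold. We show that a linear relation between $k$ such models nevertheless forces both of them to hold, locally and for the ratios of the terms, in all but $O(k^2)$ dimensions.

The article is arranged as follows.

Section~\ref{S:reg} contains a regularity result, Theorem~\ref{T:reg}. It shows that H\"older continuous solutions of certain functional equations agree, on some interval, with functions meromorphic in the whole plane.

In Section~\ref{S:Borel} we prove our extension of Borel's theorem, Theorem~\ref{T:Borel}, for sums of products of ridge functions.

Section~\ref{S:mix} gives the applications to measures with a finite moment of some positive order. Theorem~\ref{T:DS} is a Darmois--Skitovich theorem for linear combinations. The main result, Theorem~\ref{T:main}, implies that a mixture of $m$ models is identifiable if any two mixing matrices differ in at least $32m(m-1)$ columns and the sources are \emph{essentially non-Gaussian}. This last condition holds for every non-Gaussian source with an exponential moment and for many heavy-tailed ones, though not for the Cauchy law. Theorem~\ref{T:cov} assumes instead that the covariance matrices exist and have differences of large rank. It allows more sources than dimensions, and recovers the weights, and the characteristic functions near the origin. Theorem~\ref{T:wild} holds for all $d\ge2$ and all $m$, for mixing matrices without parallel columns and a smaller class of sources.

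Section~\ref{S:conclusion} lists what is left open.

\section{Regularity of ridge functions}\label{S:reg}

\subsection{Introduction}

Balls are open Euclidean balls. If $V$ is a subspace of $\RR^d$, then a \emph{$V$-slice} of a ball $B$ is a non-empty set of the form $B\cap(p+V)$. A function on $B$ is \emph{constant along $V$} if it is constant on every $V$-slice. The word \emph{H\"older} means locally H\"older continuous with some positive exponent.

A \emph{ridge product} on $B$ is a function
\[
f(\xi)=c\prod_{a\in\cA}\phi_a(a\cdot\xi),
\]
where $c\in\CC$, where $\cA$ is a finite set of pairwise non-parallel non-zero vectors, and where each $\phi_a$ is a complex-valued H\"older function on the interval $a\cdot B$. We call $\cA$ the set of \emph{directions} of $f$, and $\phi_a$ its \emph{factor} in direction $a$. Parallel directions are identified, and the factor in any direction outside $\cA$ is taken to be $1$. We say that $f$ has \emph{type} $\kappa\ge1$ if $\cA$ is a union of $\kappa$ linearly independent sets.

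The following lemma is the classical step in the proof of the Darmois--Skitovich theorem.

\begin{lemma}\label{L:diff}
Let $f$ be a nowhere-vanishing ridge product on $B$ that is constant along $V$. If $a\notin V^\perp$, then the factor of $f$ in direction $a$ is locally the exponential of a polynomial.
\end{lemma}

\begin{proof}
We may suppose that $a\in\cA$. Take continuous logarithms $\psi_b$ of the factors. Choose $z_a\in V$, and $z_b\in b^\perp$ for $b\ne a$, such that $a\cdot z_b=1$ for all $b\in\cA$. Apply to $\sum_b\psi_b(b\cdot\xi)$ the difference operators with steps $hz_b~(b\in\cA)$. It follows that the differences of $\psi_a$ of order $|\cA|$ vanish for small steps $h$. By Fr\'echet's theorem, $\psi_a$ is locally a polynomial.
\end{proof}

\subsection{A regularity theorem}

We call a function \emph{tame} if it is meromorphic on $\CC$ and satisfies a non-trivial algebraic differential equation.

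\begin{theorem}\label{T:reg}
Let $B$ be a ball, let $\cA$ be a finite set of pairwise non-parallel non-zero vectors, and let $u_a:a\cdot B\to\CC^{k_a}~(a\in\cA)$ be H\"older maps. Suppose that, for each $a\in\cA$:
\begin{enumerate}[\normalfont(i)]
\item We have $M_a(\xi)\,u_a(a\cdot\xi)=y_a(\xi)$ on $B$, where the entries of the matrix $M_a(\xi)$ and the vector $y_a(\xi)$ are fixed polynomials in the coordinates of the vectors $u_b(b\cdot\xi)$, $b\ne a$.
\item Every ball contained in $B$ has an $a^\perp$-slice on which the rows of the matrices $M_a(\xi)$, taken together, span $\CC^{k_a}$.
\end{enumerate}
Then there is a ball $B'\subset B$ such that each coordinate of each $u_a$ agrees on $a\cdot B'$ with a tame function.
\end{theorem}

We first need a way to gain smoothness. The method, averaging over a free parameter, is a standard one for functional equations; see J\'arai \cite{Ja05}.

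\begin{lemma}\label{L:gain}
Suppose that, for all $(t,\eta)$ near a point $(t_0,\eta_0)\in\RR\times\RR^p$,
\[
u(t)=R\bigl(v_1(\theta_1t+\ell_1(\eta)),\dots,v_q(\theta_qt+\ell_q(\eta))\bigr).
\]
Here $R$ is holomorphic near the values taken by its argument, $\theta_i\in\RR$, and the $\ell_i$ are non-zero linear functionals. Then the following hold near $t_0$.
\begin{enumerate}[\normalfont(a)]
\item Let the $v_i$ be H\"older with exponent $\alpha$. If $\alpha<1/2$, then $u$ is H\"older with exponent $2\alpha$. If $1/2<\alpha<1$, then $u$ is $C^1$.
\item If the $v_i$ are $C^r$, where $r\ge1$, then $u$ is $C^{r+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w_i(t,\eta):=v_i(\theta_it+\ell_i(\eta))$ and $m_i:=(\partial_iR)(w_1,\dots,w_q)$. Choose $e_i\in\RR^p$ with $\ell_i(e_i)=\theta_i$, so that $w_i(t+h,\eta)=w_i(t,\eta+he_i)$. Let $\chi$ be a smooth function of integral $1$ supported near $\eta_0$.

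(a) By Taylor's formula, $u(t+h)-2u(t)+u(t-h)$ equals
\[
\sum_im_i(t,\eta)\bigl(w_i(t,\eta+he_i)-2w_i(t,\eta)+w_i(t,\eta-he_i)\bigr)+O(|h|^{2\alpha}).
\]
Multiply by $\chi(\eta)$ and integrate. The $i$-th term becomes $-\int\Delta(\chi m_i)\,\Delta w_i\,d\eta$, where $\Delta$ is the difference in $\eta$ with step $he_i$. Both factors are $O(|h|^\alpha)$. Thus the second differences of $u$ are $O(|h|^{2\alpha})$, which gives the result by the usual characterization of H\"older spaces \cite[Chapter~V, \S4]{St70}.

(b) Differentiating $r$ times in $t$, we get
\[
u^{(r)}(t)=\sum_i\theta_i^rm_i(t,\eta)\,v_i^{(r)}(\theta_it+\ell_i(\eta))+g(t,\eta),
\]
where $g$ and the $m_i$ are $C^1$. Multiply by $\chi(\eta)$, integrate, and in the $i$-th integral replace $\eta$ by $\eta-(t-t_0)e_i$. The factor $v_i^{(r)}$ no longer depends on $t$, so each integral is a $C^1$ function of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:reg}]
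We may suppose that $\cA$ consists of unit vectors. If it has just one element, then $M_a$ and $y_a$ are constant, and so is $u_a$. So let $N:=|\cA|\ge2$, and put $k:=\max_ak_a$ and $n:=(k+1)(N-1)$. The hypotheses pass to smaller balls, so we may shrink $B$ freely.

\emph{Step 1: smoothness.}
Fix $a$. By (ii), there are points $t_0a+\eta_s\in B$, with $\eta_s\in a^\perp~(1\le s\le k_a)$, such that one row from each of the matrices $M_a(t_0a+\eta_s)$ makes up an invertible matrix. This remains true when $t_0$ and the $\eta_s$ are perturbed. By (i) and Cramer's rule, each coordinate of $u_a(t)$ has the form in Lemma~\ref{L:gain}. The $v_i$ are coordinates of the $u_b$ with $b\ne a$, and the $\ell_i$ are the functionals $b\cdot\eta_s$, which are non-zero because $b$ is not parallel to $a$.

Starting from an irrational H\"older exponent, we apply the lemma to each $a$ in turn, shrinking $B$ each time. After finitely many repetitions, all the $u_a$ are $C^{n+k}$.

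\emph{Step 2: a local formula.}
Fix $a$ again. Let $E_s(\xi)$ be the span of the rows of all the derivatives of $M_a$ at $\xi$, of order at most $s$, in directions lying in $a^\perp$. Shrink $B$ so that $\dim E_s(\xi)$ is constant for each $s\le k+1$. For some $s\le k$ we have $E_s=E_{s+1}$. Then the bundle $E_s$ is preserved by differentiation along $a^\perp$, so it is constant on each $a^\perp$-slice. By (ii), it is the whole of $\CC^{k_a}$.

Differentiation along $a^\perp$ does not affect $u_a(a\cdot\xi)$. Hence, differentiating (i), using Cramer's rule and shrinking $B$, we obtain for each $a$ a formula
\begin{equation}\label{E:formula}
u_a(a\cdot\xi)=R_a\Bigl(\bigl(u_b^{(r)}(b\cdot\xi)\bigr)_{b\ne a,\ r\le k}\Bigr)\quad(\xi\in B).
\end{equation}
Here $R_a$ is a rational map whose denominator does not vanish at these arguments. After a translation, we may suppose that $0\in B$.

\emph{Step 3: analyticity.}
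For $b\ne a$, choose $z_b\in b^\perp$ with $a\cdot z_b=1$, and apply the operator $\prod_{b\ne a}\partial_{z_b}^{k+1}$ to \eqref{E:formula}. The left-hand side becomes $u_a^{(n)}(a\cdot\xi)$. Since $\partial_{z_b}$ annihilates every function of $b\cdot\xi$, the right-hand side involves derivatives of $u_b$ of order at most $k+n-(k+1)=n-1$.

Choose $z$ with $a\cdot z\ne0$ for all $a$. Then the vector
\[
Y(\tau):=\bigl(u_a^{(r)}(\tau\,a\cdot z)\bigr)_{a\in\cA,\ r<n}
\]
satisfies a system $Y'=R(Y)$, with $R$ rational and regular at $Y(0)$. So the $u_a$ are analytic near $0$. The field generated over $\CC$ by the coordinates of $Y$ is closed under differentiation and has finite transcendence degree. Hence each coordinate satisfies an algebraic differential equation.

\emph{Step 4: continuation.}
Choose $\theta\in(0,1)$ with $|a\cdot b|\le\theta$ whenever $a\ne b$. Putting $\xi=ta$ in \eqref{E:formula}, we express $u_a(t)$ rationally in terms of the functions $u_b^{(r)}((a\cdot b)t)$, with a denominator that is non-zero at $t=0$. Thus, if all the $u_a$ are meromorphic on $\{|t|<\rho\}$, then they extend meromorphically to $\{|t|<\rho/\theta\}$. By iteration, they extend to $\CC$.
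\end{proof}

\section{A Borel theorem for ridge products}\label{S:Borel}

\subsection{Introduction}

We shall use Borel's theorem \cite{Bo97} in the form given by Green \cite[p.~98]{Gr72}: if finitely many nowhere-vanishing holomorphic functions on $\CC^n$ have sum zero, then two of them have a constant ratio. Here is its counterpart for ridge products.

\begin{theorem}\label{T:Borel}
Let $f_1,\dots,f_k$ be nowhere-vanishing ridge products of type $\kappa$ on a ball $B\subset\RR^d$, with $f_1+\dots+f_k=0$. Then there exist a ball $B'\subset B$ and a partition of $\{1,\dots,k\}$ such that, for each part $J$:
\begin{enumerate}[\normalfont(a)]
\item $\sum_{j\in J}f_j=0$ on $B'$;
\item on $B'$, all the ratios $f_j/f_l~(j,l\in J)$ are constant along one subspace, of codimension at most $4\kappa(|J|-1)(|J|-2)$.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i) The bound does not depend on $d$. Some loss of dimension is unavoidable, as is shown by the following identity between ridge products of type $1$ on $\RR^4$:
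\[
(x^2-y^2)(u^2-v^2)+(x^2-u^2)(v^2-y^2)+(x^2-v^2)(y^2-u^2)=0.
\]

(ii) When the $f_j$ are products of linear forms, results of this kind are known as rank bounds for depth-three identities. They go back to Dvir and Shpilka \cite{DS07}. Over $\RR$, Kayal and Saraf \cite{KS09} obtained a bound depending only on $k$, and Saxena and Seshadhri \cite{SS13} obtained the bound $3k^2$, with no restriction on the type. From this literature we borrow the idea of shortening an identity by restricting it to a hyperplane on which some term vanishes.
\end{remarks}

\subsection{The meromorphic case}

The type enters through an elementary fact.

\begin{lemma}\label{L:powers}
Let $\cA$ be a set of pairwise non-parallel vectors that is a union of $q$ linearly independent sets. Then the tensors $a^{\otimes(2q-1)}~(a\in\cA)$ are linearly independent.
\end{lemma}

\begin{proof}
We may take the $q$ sets to be disjoint. Fix $a\in\cA$. Some linear form is non-zero at $a$ and vanishes on the other members of the set containing $a$. Let $T$ be one of the remaining sets. If $a$ is not in the span of $T$, take the square of a linear form vanishing on $T$ but not at $a$. Otherwise $a$ has at least two non-zero coordinates with respect to $T$, and we take the product of the two corresponding coordinate forms. Multiplying these $q$ forms, we get a form of degree $2q-1$ that vanishes on $\cA\setminus\{a\}$ but not at $a$.
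\end{proof}

In the next lemma, $K^\perp$ denotes the annihilator of $K$ in $\CC^n$.

\begin{lemma}\label{L:mero}
Let $\cA\subset\RR^n$ be a finite set of pairwise non-parallel non-zero vectors, and let
\[
f_j(\zeta)=c_j\prod_{a\in\cA}u_{j,a}(a\cdot\zeta)\quad(\zeta\in\CC^n,\ 1\le j\le k),
\]
where $c_j\ne0$ and the $u_{j,a}$ are non-zero meromorphic functions on $\CC$. Suppose that $\sum_jf_j=0$, that no non-empty proper subsum is identically zero, and that the $f_j$ span a space of dimension at most $D$. Let $K_1$ be a subspace spanned by elements of $\cA$ such that, for all $j,l$, the set $\{a\in\cA\setminus K_1:u_{j,a}\ne u_{l,a}\}$ is a union of $2\kappa$ linearly independent sets.

Then there is a subspace $K$, spanned by elements of $\cA$, such that all the ratios $f_j/f_l$ are constant along $K^\perp$, and
\[
\dim K\le\dim K_1+4\kappa(k-1)(D-1).
\]
\end{lemma}

\begin{proof}
Consider pairs $(K,Z)$, where $K\supset K_1$ is spanned by elements of $\cA$ and $Z$ is a translate of $K^\perp$. For $v\in K^\perp$, put
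\[
\omega_{jl}^v:=\frac{\partial_v(f_j/f_l)}{f_j/f_l}=\sum_{a\notin K}(a\cdot v)\,h_{jl,a}(a\cdot\zeta),
\]
where $h_{jl,a}$ is the logarithmic derivative of $u_{j,a}/u_{l,a}$. If $a\notin K$, then $a\cdot\zeta$ is non-constant on $Z$. So $\omega_{jl}^v$ is holomorphic near each point of a dense open subset of $Z$.

Write $j\sim_sl$ if, for all $v\in K^\perp$, all the partial derivatives of $\omega^v_{jl}$ of order less than $s$ vanish on $Z$. This is an equivalence relation, and $j\sim_0l$ always holds. If $j\sim_sl$ for $(K,Z)$, then the same is true for any pair $(K',Z')$ with $K'\supset K$ and $Z'\subset Z$.

\emph{Step 1: if $j\sim_{4\kappa}l$, then $f_j/f_l$ is constant along $K^\perp$.}
Let $r:=4\kappa-1$. The vanishing of the derivatives of order $r$ says that
\[
\sum_{a\notin K}(a\cdot v)\,h_{jl,a}^{(r)}(a\cdot\zeta)\,a^{\otimes r}=0\quad\text{on }Z.
\]
By Lemma~\ref{L:powers} with $q=2\kappa$, every term is zero. Hence $h_{jl,a}^{(r)}\equiv0$ for all $a\notin K$. So $\omega^v_{jl}$ is a polynomial of degree less than $r$. Its derivatives of order less than $r$ vanish at a point, so it is zero.

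\emph{Step 2: shortening the identity.}
Suppose that $\sim_{4\kappa}$ has more than one class. We shall find indices $j\not\sim_{4\kappa}l$, vectors $a_1,\dots,a_c\in\cA$ that are linearly independent modulo $K$, with $c\le D-1$, and an affine subspace
\[
Y=\{\zeta:a_i\cdot\zeta=t_i\ (1\le i\le c)\},
\]
such that, with $K':=K+\operatorname{span}(a_1,\dots,a_c)$,
\begin{equation}\label{E:goal}
\omega^v_{jl}=0\text{ on }Y\quad\text{for all }v\in K'^\perp.
\end{equation}

By Step~1, the sum of the $f_j$ over a class is one of its members times a meromorphic function constant along $K^\perp$. This function is non-zero, because no proper subsum vanishes. So a set of representatives of the classes is linearly dependent over the field of such functions. A minimal dependent subset $J$ has at most $D+1$ elements. Thus, with $c=0$, $Y=\CC^n$ and $K'=K$, we have a relation
\begin{equation}\label{E:short}
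\sum_{j\in J}\chi_jg_j=0\text{ on }Y,\qquad g_j:=\prod_{a\notin K'}u_{j,a}(a\cdot\zeta),\qquad 2\le|J|\le D+1-c,
\end{equation}
where the $\chi_j$ are non-zero meromorphic functions on $Y$, constant along $K'^\perp$.

Suppose that \eqref{E:short} holds and that some ratio $g_j/g_l$, restricted to $Y$, has a zero or a pole. Then there is a hyperplane $H=Y\cap\{a\cdot\zeta=t\}$ of $Y$, with $a\in\cA\setminus K'$, along which the orders of the $g_j|_Y$ are not all equal. Let $e$ be the least of these orders. Each $\chi_j$ has order $0$ along $H$, since its divisor is invariant under $K'^\perp$ and the translates of $H$ by $K'^\perp$ fill $Y$. Divide the relation by $(a\cdot\zeta-t)^e$ and restrict it to $H$. Exactly the terms of order $e$ survive, and there must be at least two of them. Put $K'':=K'+\RR a$. The factors in directions outside $K''$ have order $0$ along $H$. So, for each surviving $j$, the function
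\[
\chi_j\,(a\cdot\zeta-t)^{-e}\prod_{b\in K''\setminus K'}u_{j,b}(b\cdot\zeta)
\]
restricts to a non-zero meromorphic function on $H$, constant along $K''^\perp$. We have therefore recovered \eqref{E:short}, with $H,K'',c+1$ in place of $Y,K',c$, and with a smaller set $J$.

The process stops with $c\le D-1$. At that stage all the ratios $g_j/g_l~(j,l\in J)$ are holomorphic and nowhere zero on $Y$. Through each point of a dense open subset of $Y$ passes a translate of $K'^\perp$ on which the $\chi_j$ are non-zero constants. By Borel's theorem, some ratio $g_j/g_l$ with $j\ne l$ is constant on this translate. There are only finitely many pairs, so by the identity principle one ratio is constant along $K'^\perp$ throughout $Y$. This is \eqref{E:goal}.

\emph{Step 3: counting.}
In the situation of Step~2, let $s<4\kappa$ be maximal with $j\sim_sl$. As the $a_i$ are independent modulo $K$, there are affine coordinates $(x,y,z)$ in which $Z=\{x=0\}$ and $Y=\{y=0\}$, and $Z':=Z\cap Y$ is a translate of $K'^\perp$. Let $v\in K'^\perp$, and expand $\omega^v_{jl}$ about a point of $Z'$ where it is holomorphic. Every monomial has degree at least $s$ in $x$ and at least $1$ in $y$. Hence $j\sim_{s+1}l$ for the pair $(K',Z')$.

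Passing from $(K,Z)$ to $(K',Z')$ thus lowers the total number of classes of the relations $\sim_1,\dots,\sim_{4\kappa}$, and raises $\dim K$ by at most $D-1$. This total lies between $4\kappa$ and $4\kappa k$. So, starting from $(K_1,K_1^\perp)$, after at most $4\kappa(k-1)$ passages the relation $\sim_{4\kappa}$ has a single class. Step~1 completes the proof.
\end{proof}

\subsection{Reduction to the meromorphic case}

\begin{proof}[Proof of Theorem~\ref{T:Borel}]
Shrink $B$ so that every subsum is either identically zero or nowhere zero. Partition the indices into minimal vanishing subsums and treat these one at a time. We may thus suppose that no non-empty proper subsum vanishes anywhere on $B$.

Call a subspace of $\RR^d$ a \emph{flat} if it is spanned by directions of the $f_j$. There are finitely many flats, including $\{0\}$. The \emph{rank} of a subset of $B$ is the dimension of the span of the restrictions of $f_1,\dots,f_k$ to it. For a flat $K$, let $D(K)$ be the largest rank of a $K^\perp$-slice of $B$. Shrink $B$ until no further shrinking lowers any $D(K)$. It suffices to find a flat $K$ with $D(K)=1$ and $\dim K\le4\kappa(k-1)(k-2)$.

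For each ball $B'\subset B$, the points whose $K^\perp$-slice in $B'$ has rank $D(K)$ form a dense open subset of $B'$. Call $p\in B$ \emph{generic} if, for every flat $K$, every neighbourhood of $p$ in $B\cap(p+K^\perp)$ has rank $D(K)$. Using balls with rational centres and radii, we see that the non-generic points form a meagre set.

We have $D(\{0\})\le k-1$. Choose a flat $K_0$ of largest dimension $\delta$ such that $D(K_0)+\delta\le k-1$, and write $D:=D(K_0)$. If $D=1$, then we take $K=K_0$. So suppose that $D\ge2$. By maximality,
\begin{equation}\label{E:rigid}
D(K_0+\RR a)=D\quad\text{for every direction }a\notin K_0.
\end{equation}
By the Kuratowski--Ulam theorem \cite[Theorem~15.1]{Ox80}, there is a $K_0^\perp$-slice $L$ of $B$ in which the generic points are dense. It has rank $D$.

Regard $L$ as a ball in $K_0^\perp$. On it, each $f_j$ is a ridge product whose directions are the non-zero projections of the original ones, parallel directions being amalgamated. Let $\cA$ be the set of all these directions, and write
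\[
f_j/f_1=c_j\prod_{a\in\cA}u_{j,a}(a\cdot\xi)\quad\text{on }L,
\]
where $u_{j,a}$ is the quotient of the factors of $f_j$ and $f_1$ in direction $a$. Let $\Lambda\subset\CC^k$ be the space of linear relations between the $f_j$ on $L$. We apply Theorem~\ref{T:reg} to the maps $u_a:=(u_{2,a},\dots,u_{k,a})$. Hypothesis~(i) is supplied by the equations
\[
\sum_{j\ge2}\Bigl(\lambda_jc_j\prod_{b\ne a}u_{j,b}(b\cdot\xi)\Bigr)u_{j,a}(a\cdot\xi)=-\lambda_1,
\]
as $\lambda$ runs through a basis of $\Lambda$.

We check (ii). Every ball in $L$ contains a generic point. By \eqref{E:rigid}, its $a^\perp$-slice through that point has rank $D$, so every linear relation valid on the slice belongs to $\Lambda$. Suppose that the rows on this slice all annihilate a vector $(z_2,\dots,z_k)\ne0$. Put $\mu_1:=0$ and $\mu_j:=z_j/u_{j,a}(t)$, where $t$ is the value of $a\cdot\xi$ on the slice. Then $(\mu_j\lambda_j)_j\in\Lambda$ for all $\lambda\in\Lambda$. Since $(1,\dots,1)\in\Lambda$, it follows that $(q(\mu_j))_j\in\Lambda$ for every polynomial $q$. Choosing $q$ to be $1$ at $0$ and to vanish at the non-zero $\mu_j$, we obtain a non-empty proper subsum that vanishes on $L$. This is impossible, so (ii) holds.

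Thus, on a ball $L'\subset L$, the $u_{j,a}$ agree with meromorphic functions on $\CC$. We apply Lemma~\ref{L:mero} to the resulting extensions of the $f_j/f_1$. The original directions of each $f_j$ lie in $\kappa$ independent sets, and each of these becomes independent modulo $K_0$ after the removal of at most $\delta$ vectors. Let $K_1$ be the span of the projections of all the vectors removed. Then $\dim K_1\le\kappa k\delta$, and $K_1$ satisfies the hypothesis of the lemma.

Adding $K_0$ to the subspace given by the lemma, we obtain a flat $K$ such that the ratios are constant along $K^\perp$ in $L'$. As $L'$ contains a generic point, $D(K)=1$. Finally, since $D-1\le k-2-\delta$ and $1+\kappa k\le4\kappa(k-1)$,
\[
\dim K\le\delta+\kappa k\delta+4\kappa(k-1)(k-2-\delta)\le4\kappa(k-1)(k-2).\qedhere
\]
\end{proof}

\section{Mixtures of independent-component measures}\label{S:mix}

\subsection{Introduction}

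An \emph{IC measure} on $\RR^d$ is the law of $S_1a_1+\dots+S_da_d$, where $a_1,\dots,a_d$ is a basis and the \emph{sources} $S_i$ are independent real random variables. We suppose one such representation to be fixed, and call the lines $\RR a_i$ its \emph{axes}. The characteristic function is $\prod_i\phi_{S_i}(a_i\cdot\xi)$. If the measure has a finite moment of some order $\epsilon\in(0,1]$, then
\[
|\phi_{S_i}(s)-\phi_{S_i}(t)|\le2|s-t|^\epsilon\,\EE|S_i|^\epsilon,
\]
so the characteristic function is a ridge product of type $1$.

A source $S$ is \emph{essentially non-Gaussian} if there is an open interval $I$ on which $\phi_S$ has no zeros, and on no subinterval of which $\phi_S$ is the exponential of a polynomial. It is \emph{wild} if there is an open interval $I$ on which $\phi_S$ has no zeros, and on no subinterval of which $\phi_S$ agrees with a tame function.

\begin{remarks}
(i) Count constants as Gaussian. Every non-Gaussian $S$ with $\EE e^{cS}<\infty$ for some $c\ne0$ is essentially non-Gaussian. Indeed, $\phi_S$ is then the boundary value of a function holomorphic in a strip. If it is the exponential of a polynomial on an interval, then it is so on $\RR$, and $S$ is Gaussian by the theorem of Marcinkiewicz \cite{KLR73}.

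(ii) Stable laws of index other than $1$ and $2$, gamma laws of non-integer shape, and $t$-distributions whose number of degrees of freedom is not an odd integer are wild, because their characteristic functions continue from $(0,\infty)$ to functions with a branch point. The remaining $t$-distributions are essentially non-Gaussian, except for the Cauchy law.
\end{remarks}

We say that a mixture $P=\sum_{j=1}^mw_jP_j$ of IC measures, with all $w_j>0$, is \emph{identifiable} if the following holds. Whenever
\begin{equation}\label{E:two}
\sum_{j=1}^mw_jP_j=\sum_{l=1}^{m'}w_l'Q_l,\qquad m'\le m,\quad w_l'>0,
\end{equation}
with arbitrary IC measures $Q_l$, we have $m'=m$ and, after renumbering, $w_j'=w_j$ and $Q_j=P_j$ for all $j$. Some bound on $m'$ is needed, since a non-constant source can always be split into a mixture. Note that the $Q_l$ inherit every finite moment of $P$. We refer to the functions $w_j\phi_{P_j}$ and $-w_l'\phi_{Q_l}$, whose sum is zero, as the \emph{terms} of \eqref{E:two}.

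\subsection{A Darmois--Skitovich theorem for linear combinations}

\begin{lemma}\label{L:block}
Let $f_0,\dots,f_n$ be ridge products of type $1$ on a ball, with sum zero, and let $f_0$ be nowhere zero. Let $G$ be a set of directions of $f_0$ whose factors are not exponentials of polynomials on any interval. Then there is a set $J\ni0$, with $|J|\ge2$, such that $\sum_{j\in J}f_j=0$ on some smaller ball, and each $f_j~(j\in J)$ has all but at most $4n(n-1)$ members of $G$ among its directions.
\end{lemma}

\begin{proof}
Shrink the ball so that each $f_j$ is nowhere zero or identically zero, and discard those of the second kind. Let $J$ be the part containing $0$ in Theorem~\ref{T:Borel}, and let $V$ be the corresponding subspace. If $j\in J$ and $a\in G$ is not a direction of $f_j$, then $a\in V^\perp$, by Lemma~\ref{L:diff} applied to $f_0/f_j$. Since $G$ is linearly independent, there are at most $\dim V^\perp\le4n(n-1)$ such $a$.
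\end{proof}

\begin{theorem}\label{T:DS}
Let $P_0,\dots,P_n$ be IC measures on $\RR^d$, each with a finite moment of some positive order. Suppose that $P_0$ is a linear combination of $P_1,\dots,P_n$. Then there is a single $j\ge1$ such that, with at most $4n(n-1)$ exceptions, the axes of the essentially non-Gaussian sources of $P_0$ are axes of $P_j$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L:block} to the characteristic functions, on a ball where $\phi_{P_0}\ne0$ and where $a_i\cdot\xi$ lies in the interval $I$ attached to $S_i$, for each essentially non-Gaussian source $S_i$ of $P_0$.
\end{proof}

For $n=1$ there are no exceptions, and we recover the classical conclusion for these sources.

\subsection{Identifiability in high dimension}

We come to the main result.

\begin{theorem}\label{T:main}
Let $m\ge2$, and let $P=\sum_{j=1}^mw_jP_j$ be a mixture of IC measures on $\RR^d$ with a finite moment of some positive order. Let $G_j$ be the set of axes of the essentially non-Gaussian sources of $P_j$. If
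\[
|G_j\cup G_l|\ge d+32m(m-1)\quad(j\ne l),
\]
then $P$ is identifiable.
\end{theorem}

When all the sources are essentially non-Gaussian, the condition says that any two mixing matrices differ, up to order and scale, in at least $32m(m-1)$ columns.

\begin{proof}
Suppose that \eqref{E:two} holds. Put $R:=4(2m-1)(2m-2)$, so that $2R+2<32m(m-1)$. Say that a term is \emph{close to $P_j$} if its axes include all but at most $R+1$ members of $G_j$. A term has only $d$ axes, so it is close to at most one $P_j$. The term of $P_j$ is close to $P_j$, and hence to no other.

Fix $j$, and use coordinates $(x,y)\in\RR^g\times\RR^{d-g}$, where $g:=|G_j|\ge1$, in which
\[
\phi_{P_j}=\phi_1(x_1)\cdots\phi_g(x_g)\,\alpha(y).
\]
Here the $\phi_i$ belong to the essentially non-Gaussian sources, with intervals $I_i$. For $i\le g$, let $\Omega_i$ be the set where $x_r\in I_r$ for all $r\ne i$.

Apply Lemma~\ref{L:block}, with $f_0=w_j\phi_{P_j}$, on any ball in $\Omega_i$ where $\phi_{P_j}\ne0$. It yields a subsum that vanishes on a smaller ball, and all of whose terms are close to $P_j$. In particular, some $Q_l$ is close to $P_j$. This is true for each $j$, and $m'\le m$. So $m'=m$ and, after renumbering, $Q_j$ is the only $Q_l$ close to $P_j$. The subsum therefore consists of the terms of $P_j$ and $Q_j$. By continuity,
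\begin{equation}\label{E:equal}
w_j\phi_{P_j}=w_j'\phi_{Q_j}
\end{equation}
at each point of $\Omega_i$ where $\phi_{P_j}\ne0$.

Let $\tilde\phi_i$ be the factor of $\phi_{Q_j}$ in the direction corresponding to $x_i$. By \eqref{E:equal} with $y$ near $0$, and Lemma~\ref{L:diff}, the ratio $\tilde\phi_i/\phi_i$ is locally the exponential of a polynomial on $I_i$. So every member of $G_j$ is an axis of $Q_j$, and $\tilde\phi_i$ has the same defining property on $I_i$ as $\phi_i$. We may thus repeat the argument with the term of $Q_j$ as $f_0$, to obtain \eqref{E:equal} at the points of $\Omega_i$ where $\phi_{Q_j}\ne0$. Hence \eqref{E:equal} holds throughout each $\Omega_i$.

It remains to extend \eqref{E:equal} to $\RR^d$. We can write
\[
\phi_{Q_j}=\tilde\phi_1(x_1)\cdots\tilde\phi_g(x_g)\,\beta(y+Mx),
\]
where $M$ is a matrix and $\beta$ is the characteristic function of a random vector $Y$. By \eqref{E:equal}, if $x\in\prod_iI_i$, then $\beta(\cdot+Mx)$ is a non-zero multiple of $\alpha$. So, for small $h$, the function $\beta(\cdot+Mh)$ is a multiple of $\beta$. The multiplier is $\beta(Mh)$, and it has modulus $1$ because both functions have supremum norm $1$. Therefore $M^TY$ is almost surely constant. Absorbing this constant into the $\tilde\phi_i$, we may take $M=0$.

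Now \eqref{E:equal} on $\Omega_i$ shows that $\tilde\phi_i$ is proportional to $\phi_i$ on all of $\RR$, and that $\beta$ is proportional to $\alpha$. All these functions equal $1$ at the origin. Hence $Q_j=P_j$ and $w_j'=w_j$.
\end{proof}

\subsection{A criterion in terms of covariances}

Say that a measure has \emph{type} $\kappa$ if it is the law of a finite sum $\sum_iS_ia_i$ with independent sources $S_i$, where the $a_i$ are pairwise non-parallel and form a union of $\kappa$ linearly independent sets. An IC measure has type $1$, and its convolution with any Gaussian measure has type $2$.

\begin{theorem}\label{T:cov}
Let $m\ge2$, and suppose that \eqref{E:two} holds with measures $P_j,Q_l$ of type $\kappa$. Suppose that the $P_j$ have finite second moments, and that their covariance matrices satisfy
\[
\operatorname{rank}(\Sigma_j-\Sigma_l)\ge16\kappa m(m-1)\quad(j\ne l).
\]
Then $m'=m$ and, after renumbering, $w_j'=w_j$ and $\phi_{Q_j}=\phi_{P_j}$ near the origin. In particular, the axis of each non-Gaussian source of $P_j$ is an axis of $Q_j$, and $Q_j=P_j$ if $P_j$ is determined by its moments.
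\end{theorem}

\begin{proof}
All the sources have finite variance, so all the factors are $C^2$. Let $\Sigma_l'$ be the covariance matrix of $Q_l$, and let $H_j,H_l'$ be the Hessians of $-\log\phi_{P_j}$ and $-\log\phi_{Q_l}$. Choose a ball $B$ about $0$ on which:
\begin{itemize}
\item all the characteristic functions have positive real part;
\item $\operatorname{rank}(H_j-H_l)\ge16\kappa m(m-1)$ for $j\ne l$;
\item $H_j$ and $H_l'$ are nowhere equal unless $\Sigma_j=\Sigma_l'$.
\end{itemize}

Apply Theorem~\ref{T:Borel} on any ball inside $B$. If a function is constant along $V$, then its Hessian has rank at most the codimension of $V$. Since $4\kappa(2m-1)(2m-2)<16\kappa m(m-1)$, no part contains two of the $P_j$. Taking real parts, we see that each part contains at least one $P_j$ and at least one $Q_l$. So $m'=m$, and every part is a pair $\{P_j,Q_l\}$. For such a pair $\Sigma_l'=\Sigma_j$, so the pairing does not depend on the ball. After renumbering, $w_j\phi_{P_j}=w_j'\phi_{Q_j}$ on a dense subset of $B$, and hence on $B$. Evaluating at $0$ gives $w_j'=w_j$.

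The statement about axes follows from Lemma~\ref{L:diff}, because a characteristic function that is the exponential of a polynomial near $0$ is Gaussian \cite{KLR73}. The last statement holds because the moments depend only on the characteristic function near $0$.
\end{proof}

\subsection{Identifiability in arbitrary dimension}

For wild sources, there is no need for $d$ to grow with $m$.

\begin{theorem}\label{T:wild}
Let $d\ge2$, and let $P=\sum_{j=1}^mw_jP_j$ be a mixture of IC measures on $\RR^d$ with a finite moment of some positive order. If all the sources are wild, and no two of the $P_j$ have an axis in common, then $P$ is identifiable.
\end{theorem}

The next lemma prepares an identity for the use of Theorem~\ref{T:reg}.

\begin{lemma}\label{L:min}
Let $F$ be a nowhere-vanishing sum of ridge products on a ball, with directions in a finite set $\cA$, and let $\cA_0\subset\cA$. By passing to a smaller ball, deleting terms, and changing factors in directions outside $\cA_0$, we can arrange that $F=f_1+\dots+f_k$, where the $f_j$ are nowhere zero and, for each $a\in\cA\setminus\cA_0$, every smaller ball has an $a^\perp$-slice on which the $f_j$ are linearly independent.
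\end{lemma}

\begin{proof}
Among the representations obtainable in this way, choose one with $k$ minimal. No term vanishes on a ball, so we may shrink until none vanishes anywhere. Suppose that the $f_j$ are dependent on every $a^\perp$-slice of some ball. Choose a slice where their span has the largest dimension $r<k$, with basis $f_1,\dots,f_r$ say. On nearby slices $f_k=\sum_{j\le r}c_j(a\cdot\xi)f_j$, and the $c_j$ are H\"older by Cramer's rule. Deleting $f_k$ and multiplying $f_j$ by $1+c_j(a\cdot\xi)$ for $j\le r$ contradicts minimality.
\end{proof}

Suppose in addition that $F$ is a polynomial in H\"older functions of the variables $b\cdot\xi~(b\in\cA_0)$. For $a\notin\cA_0$, let $u_a$ be the vector of factors of $f_1,\dots,f_k$ in direction $a$. For $b\in\cA_0$, let $u_b$ list the functions of $b\cdot\xi$ that occur in $F$ or in the $f_j$. Then the equation $\sum_jf_j=F$ satisfies hypotheses (i) and (ii) of Theorem~\ref{T:reg} for every $a\notin\cA_0$. So only the directions in $\cA_0$ need to be checked.

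\begin{proof}[Proof of Theorem~\ref{T:wild}]
We begin with a general fact.
\begin{itemize}
\item[$(*)$] If a nowhere-vanishing ridge product is a sum of ridge products that do not have the direction $b$, then its factor $\phi$ in direction $b$ agrees with a tame function on some interval.
\end{itemize}
To see this, divide by the other factors, and use Lemma~\ref{L:min} with $F=\phi(b\cdot\xi)$ and $\cA_0=\{b\}$. Theorem~\ref{T:reg} applies, with $u_b=\phi$ and $M_b=1$.

Suppose now that \eqref{E:two} holds. Fix $j$, and take coordinates in which $\phi_{P_j}=\prod_i\phi_i(x_i)$, with directions $e_i$ and intervals $I_i$ as in the definition of a wild source. By $(*)$ on the box $\prod_iI_i$, each axis of $P_j$ is an axis of some $Q_l$. The $P_j$ have $md$ distinct axes in all. So $m'=m$, and each of these lines is an axis of exactly one $Q_l$.

We claim that the axes of $P_j$ all belong to the same $Q_l$. If not, say $e_1$ and $e_2$ belong to different ones. Inside the box, divide by the other factors of $\phi_{P_j}$, and use Lemma~\ref{L:min} with $F=\phi_1(x_1)\phi_2(x_2)$ and $\cA_0=\{e_1,e_2\}$. At most one of the resulting terms has direction $e_1$. If none has, then (i) and (ii) hold for $e_1$, with $u_{e_1}=\phi_1$. If a term $f$ has, with factor $\tilde\phi$, then we take $u_{e_1}=(\phi_1,\tilde\phi)$ and $M_{e_1}=(\phi_2,-f/\tilde\phi)$. Failure of (ii) would make $F/f$ constant along $e_1^\perp$ on some ball. As $f$ does not have direction $e_2$, Lemma~\ref{L:diff} would then make $\phi_2$ the exponential of a polynomial on an interval, which it is not. The same reasoning applies to $e_2$. So Theorem~\ref{T:reg} shows that $\phi_1$ is tame on a subinterval of $I_1$, a contradiction.

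After renumbering, therefore, $\phi_{Q_j}=\prod_i\tilde\phi_i(x_i)$. The function $F:=w_j\phi_{P_j}-w_j'\phi_{Q_j}$ is a sum of ridge products having none of the directions $e_i$. Suppose that $F$ is not identically zero on the box. Choose a ball in the box on which $F$ is nowhere zero, and on which each ratio $\tilde\phi_i/\phi_i$ is either constant, or else nowhere zero and constant on no interval.

If at most one ratio is non-constant, then $F$ is a ridge product having some $\phi_i$ as a factor, contrary to $(*)$. If at least two are non-constant, use Lemma~\ref{L:min} with $\cA_0=\{e_1,\dots,e_d\}$, and take
\[
u_{e_i}=(\phi_i,\tilde\phi_i),\qquad M_{e_i}=\Bigl(w_j\prod_{r\ne i}\phi_r,\ -w_j'\prod_{r\ne i}\tilde\phi_r\Bigr).
\]
The two entries of $M_{e_i}$ are not proportional on any $e_i^\perp$-slice. So Theorem~\ref{T:reg} again gives a contradiction.

Thus $F=0$ on the box, and $\tilde\phi_i=c_i\phi_i$ on $I_i$ for non-zero constants $c_i$ with $w_j=w_j'\prod_ic_i$. If $x_r\in I_r$ for all $r\ne i$, then
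\[
F=w_j\bigl(\phi_i-\tilde\phi_i/c_i\bigr)(x_i)\prod_{r\ne i}\phi_r(x_r).
\]
By $(*)$, this cannot be non-zero anywhere. So $\tilde\phi_i=c_i\phi_i$ on $\RR$, whence $c_i=1$. Thus $Q_j=P_j$ and $w_j'=w_j$.
\end{proof}

\subsection{Two examples}

The first example shows that the number $32m(m-1)$ in Theorem~\ref{T:main} cannot be replaced by $2m-2$. It also shows that Theorem~\ref{T:wild} fails, already for $d=m=2$, if the sources are merely essentially non-Gaussian.

\begin{example}
Let $m\ge2$ and $d=2m-2$. There is a non-identifiable mixture of $m$ IC measures on $\RR^d$, no two with an axis in common, all of whose sources are non-Gaussian and have exponential moments.
\end{example}

\begin{proof}
Let the coordinates of $S$ be independent, each with density $x^2e^{-x^2/2}/\sqrt{2\pi}$. Write $\RR^d$ as a product of $m-1$ planes, with polar coordinates $(r_i,\alpha_i)$, and let $P_\theta$ be the law of $S$ rotated through the angle $\theta$ in each plane. With respect to standard Gaussian measure, $P_\theta$ has density
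\[
\prod_{i=1}^{m-1}\frac{r_i^4}{8}\bigl(1-\cos4(\alpha_i-\theta)\bigr).
\]
This is a trigonometric polynomial of degree $m-1$ in $4\theta$. Hence the mixture $\frac1m\sum_{j=1}^mP_{\theta+\pi j/(2m)}$ does not depend on $\theta$. Its components have no axes in common, and $\theta=0$ and $\theta=\pi/(4m)$ give disjoint sets of components.
\end{proof}

The second example, which is well known (see \cite{VS19}), does the same for the rank in Theorem~\ref{T:cov}.

\begin{example}
Let $m\ge2$ and $d=2m-2$. There is a mixture of $m$ IC measures on $\RR^d$ with bounded sources, for which every difference $\Sigma_j-\Sigma_l~(j\ne l)$ has rank $2m-2$, and for which the conclusion of Theorem~\ref{T:cov} fails.
\end{example}

\begin{proof}
Let $P_p$ be the law of $d$ independent Bernoulli variables with parameter $p$. It is a polynomial in $p$ of degree $2m-2$, so its divided difference at any points $0<p_1<\dots<p_{2m}<1/2$ vanishes. The coefficients alternate in sign, so we obtain two equal mixtures, each with $m$ components and with no component in common. The covariance matrices are $p_j(1-p_j)I$.
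\end{proof}

\section{Concluding remarks}\label{S:conclusion}

Our results leave three questions open.

First, the best constant in Theorem~\ref{T:main} lies between $2m-1$ and $32m(m-1)$, and we have not determined its order of growth. For mixtures with a common known mixing matrix, the corresponding bound is linear in $m$ \cite{TMM18}, and Theorem~\ref{T:cov} does not improve on it.

Second, we do not know whether essential non-Gaussianity can be weakened to non-Gaussianity in Theorems~\ref{T:DS} and~\ref{T:main}. The obstacle is that Theorem~\ref{T:Borel} holds only on a smaller ball, which may miss the singularities of a characteristic function such as $e^{-|t|}$. We also do not know whether the moment condition can be dropped. It is used only to make the characteristic functions H\"older.

Third, the proofs are qualitative, and give no rate at which the components can be estimated from a sample.

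\end{document}
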